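# Polynomial Support Vector Classification as Approximate Error Minimization for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The soft margin support vector machine is known to minimize Buffered Probability of Exceedance (bPOE). In this paper, we ask how many more errors it makes than the classifier that minimizes the probability of error itself. We assume only that each class has a log-concave density. Let OPT be the smallest error attainable with the given features. For polynomial features of degree at most $k\ge2$, we show that the error of the SVM is at most of order $\mathrm{OPT}^{1/k}\ln^{1-2/k}(1/\mathrm{OPT})$. Over such features, neither the exponent nor the power of the logarithm can be improved. The bound is independent of the dimension, the class covariances, the class proportions and the regularization norm. It rests on a new, sharp inequality between the buffered and ordinary tail probabilities of a polynomial. For linear features, we show that the worst ratio of the two errors is exactly $2e-1$, and we find its exact values for small errors. Finally, we transfer these guarantees to the C-SVM and to finite samples.

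**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Polynomial Kernels, Log-Concave Distributions, Localization

## 1. Introduction

Building on Takeda and Sugiyama (2008), Norton et al. (2017) gave the soft margin SVM a probabilistic meaning. They introduced the EC-SVM, whose convex case is equivalent to the usual C-SVM, and showed that it minimizes the bPOE of the classification loss. Its optimal value is therefore a probability level, which bounds the error from above. This raises a converse question. If some classifier has small error, must that probability level be small too?

Without assumptions the answer is no. For any convex loss, the worst-case ratio of errors grows with the inverse margin (Ben-David et al., 2012). A well studied remedy is to restrict the marginal distribution of the inputs and leave the labels arbitrary. For linear classifiers and isotropic log-concave inputs, Frei et al. (2021) obtain error $\tilde O(\sqrt{\mathrm{OPT}})$, and Ji et al. (2022) obtain $\tilde O(\mathrm{OPT})$ under an added smoothness condition. No convex loss achieves a constant factor in that model (Diakonikolas et al., 2020).

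We use the model of discriminant analysis, in which each *class* is log-concave. It includes Gaussian classes with unrelated covariances and uniform distributions on two convex bodies. The pooled inputs may be concentrated arbitrarily close to the best decision boundary, so the results above do not apply.

Our main result determines the worst-case error of the EC-SVM in this model, up to a constant, for polynomial features of every degree $k\ge2$. The key step is to compare the bPOE of a polynomial with its ordinary probability of exceedance (POE). The closest earlier results are the small-ball and tail inequalities of Carbery and Wright (2001) and Nazarov et al. (2003). Combined directly, they give the exponent $1/(k+1)$, up to logarithms. Like those authors, and like Arutyunyan and Kosov (2018), we reduce to one dimension by localization. We then reach the exact exponent $1/k$, and the exact logarithm, by using the root at which the polynomial changes sign.

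For $k=1$, bPOE and POE are within a factor $e$. This is known in geometric language (Huang et al., 2019, Theorem 1.1). What we add in this case are the exact constants for the unmodified SVM: $2e-1$ in general, $3e/2$ when OPT is small, and $e$ when OPT is small relative to both class proportions.

Section 2 reviews the necessary background. Section 3 compares bPOE and POE for polynomials. Section 4 proves the matching bounds for the EC-SVM, and Section 5 treats the linear case. Section 6 discusses the C-SVM and generalization. Two longer arguments are placed in the appendices.

## 2. bPOE, the EC-SVM, and Log-Concavity

In this section, we fix notation and state the known facts that we use.

### 2.1 bPOE

For an integrable random variable $Z$, write $p_z(Z)=P(Z>z)$ for POE and
$$\bar p_z(Z)=\inf_{\sigma>0}\frac{E[Z-z+\sigma]^+}{\sigma}\tag{1}$$
for bPOE. Because bPOE inverts the superquantile, it has the following description (Norton et al., 2017, Section 4.1).

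**Property 1** *Let $Z$ have no atoms. If $0<m<\bar p_z(Z)$, then the upper tail of $Z$ of probability $m$ has mean greater than $z$. Conversely, any event on which $Z$ has conditional mean at least $z$ has probability at most $\bar p_z(Z)$.*

### 2.2 The EC-SVM

Let $(X,y)\in\mathbb R^n\times\{-1,+1\}$ have class proportions $\rho_+,\rho_->0$. A *feature map of degree $k$* is a map $\phi:\mathbb R^n\to\mathbb R^D$ whose coordinates are polynomials of degree at most $k$, with no nontrivial combination of them constant. The kernel $(1+x^Tx')^k$ gives such a map once its constant coordinate is left to the intercept.

Fix any norm on $\mathbb R^D$ and any $C\in\mathbb R$, and put
$$Z_{w,b}=C\|w\|-y\,(w^T\phi(X)+b).$$
The population EC-SVM is
$$p^*=\inf_{w,b}R(w,b),\qquad R(w,b)=E[1+Z_{w,b}]^+.\tag{2}$$
It is convex for $C\ge0$. For $w\neq0$, the unbuffered counterpart of its objective is
$$\mathrm{err}(w,b)=P(Z_{w,b}>0),\qquad \mathrm{OPT}=\inf_{w\ne0,\,b}\mathrm{err}(w,b).$$
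This is the misclassification rate when $C=0$, and the rate of violations of margin $C$ in general. We define $\mathrm{err}(0,b)$ as the misclassification rate of the constant prediction $\operatorname{sign}(b)$, with $\operatorname{sign}(0)=1$. In all cases $\mathrm{err}\le R$.

### 2.3 Log-Concave Classes

From now on, $X$ has a log-concave density given each value of $y$. Log-concavity is preserved by affine maps and by conditioning on convex sets. On the line, it implies that the distribution function is log-concave. We need two further facts.

**Property 2** (Grünbaum's inequality; Lovász and Vempala, 2007, Lemma 5.4) *A real log-concave $Z$ satisfies $P(Z\ge EZ)\ge1/e$ and $P(Z\le EZ)\ge 1/e$.*

**Property 3** (Localization; Fradelizi and Guédon, 2004) *Let $g,\psi$ be bounded upper semicontinuous functions on a compact convex set $K$. Consider the log-concave probability measures $\nu$ on $K$ with $\int g\,d\nu\ge0$, assuming there is one. Among them, $\int\psi\,d\nu$ is maximized by a point mass or by a measure with a log-affine density on a segment.*

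## 3. bPOE of Polynomial Losses

In this section, we bound bPOE in terms of POE. If $Z$ has a log-concave density, then so does each of its upper tails. Properties 1 and 2 then give the known bound
$$\bar p_z(Z)\le e\,p_z(Z).\tag{3}$$
A polynomial behaves differently, since it can lie just below the threshold on one region and far above it on another. For $k\ge2$ and $0<\eta\le1$, define
$$\Phi_k(\eta)=\eta^{1/k}\Big(2k+\ln\frac1\eta\Big)^{1-2/k},\qquad\Phi_k(0)=0.$$
In particular $\Phi_2(\eta)=\sqrt\eta$. With $\Lambda=2k+\ln(1/\eta)$, the derivative of $\Phi_k^k$ is $\Lambda^{k-3}(\Lambda-k+2)$, which is positive and non-increasing in $\eta$. Hence $\Phi_k$ is increasing and concave.

**Theorem 1** *Let $X$ have a log-concave density on $\mathbb R^n$, and let $f$ be a non-constant polynomial of degree at most $k$, where $k\ge2$. For every $z$,*
$$\bar p_z(f(X))\le135\,\Phi_k\big(p_z(f(X))\big).$$
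*For no $k$ can the constant $135$ be replaced by a number below $1$, even for $n=1$ and arbitrarily small POE.*

The main work is the following one-dimensional statement, proved in Appendix A.

**Lemma 1** *Let $\nu$ be a probability measure with a log-affine density on a segment, and let $f$ be a polynomial of degree at most $k$, where $k\ge2$. If $0\le\beta\le1$ is measurable and $\int\beta f\,d\nu\ge0$, then $\int\beta\,d\nu\le135\,\Phi_k(\nu(f\ge0))$.*

**Proof of Theorem 1** Take $z=0$ and let $\mu$ be the law of $X$. Let $\eta\mapsto u+v\eta$, with $v\ge0$, be an affine majorant of $135\,\Phi_k$ on $[0,1]$. We claim that, for measurable $0\le\beta\le1$,
$$\int\beta f\,d\mu>0\quad\Longrightarrow\quad\int\beta\,d\mu\le u+v\,\mu(f\ge0).\tag{4}$$
The hypothesis is strict. By approximating $\beta$ in $L^1((1+|f|)\,d\mu)$ and conditioning on large balls, we may therefore assume that $\beta$ is continuous and $\mu$ has compact support.

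Apply Property 3 with $g=\beta f$ and $\psi=\beta-v\mathbf 1\{f>-\varepsilon\}$, where $\varepsilon>0$. For an admissible log-affine $\nu$, Lemma 1 gives $\int\psi\,d\nu\le u$. At an admissible point mass, either $\beta=0$ and $\psi\le0\le u$, or $f\ge0$ and $\psi\le1-v\le u$. Thus $\int\psi\,d\mu\le u$, and letting $\varepsilon\to0$ proves (4).

The variable $f(X)$ has no atoms. Taking for $\beta$ the indicators of its upper tails, Property 1 gives $\bar p_0(f(X))\le u+v\,p_0(f(X))$. The infimum over affine majorants is the stated bound.

For sharpness, let $X$ be standard exponential, let $L$ be large, and put
$$f(x)=x^{k-1}(x-L),\qquad\theta=(L^{k-2}e^{-L})^{1/k}.$$
Then $p_0(f(X))=e^{-L}$, and $\theta/\Phi_k(e^{-L})\to1$ as $L\to\infty$. Moreover,
$$\int_L^\infty f(x)e^{-x}dx\ \ge\ L^{k-1}e^{-L}=L\theta^k\ \ge\ \int_0^\theta|f(x)|e^{-x}dx.\tag{5}$$
So $f(X)$ has non-negative mean on $\{X\le\theta\}\cup\{X\ge L\}$. By Property 1, $\bar p_0(f(X))\ge1-e^{-\theta}=(1-o(1))\,\theta$. ■

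## 4. Connecting the EC-SVM and Error Minimization

In this section, we prove our main result. Theorem 1 does not apply directly to $Z_{w,b}$, because the pooled inputs need not be log-concave. The intercept removes this difficulty.

### 4.1 The Role of the Intercept

A free intercept lets each class use its own value of $\sigma$ in (1). The next proposition is a primal form of the reduced convex hull picture of Bennett and Bredensteiner (2000).

**Proposition 1** *For every $(w,b)$, we have $p^*\le2\max_y\rho_y\,\bar p_0(Z_{w,b}\mid y)$.*

**Proof** Given $\sigma_+,\sigma_->0$, let $a=2/(\sigma_++\sigma_-)$ and $b'=ab+1-a\sigma_+$. For both labels, $1+Z_{aw,b'}=a(Z_{w,b}+\sigma_y)$. Hence
$$R(aw,b')=\sum_y a\sigma_y\cdot\rho_y\,\frac{E\big([Z_{w,b}+\sigma_y]^+\mid y\big)}{\sigma_y}.$$
The weights $a\sigma_y$ sum to $2$, so this is at most twice the larger of the two quantities they multiply. Now take the infimum over $\sigma_+$ and $\sigma_-$ separately. ■

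### 4.2 Matching Upper and Lower Bounds

**Theorem 2** *For a feature map of degree $k\ge2$, any norm and any $C\in\mathbb R$,*
$$p^*\le270\,\Phi_k(\mathrm{OPT}).$$
*Consequently, every $(w,b)$ with $R(w,b)\le p^*+\varepsilon$ has $\mathrm{err}(w,b)\le270\,\Phi_k(\mathrm{OPT})+\varepsilon$. For $k=1$, we have $p^*\le2e\,\mathrm{OPT}$.*

**Proof** Fix $w\ne0$ and $b$, and let $\eta_y=\rho_yP(Z_{w,b}>0\mid y)$. Within each class, $Z_{w,b}$ is a non-constant polynomial in $X$. Theorem 1 and the concavity of $\Phi_k$ give
$$\rho_y\,\bar p_0(Z_{w,b}\mid y)\le135\,\rho_y\Phi_k(\eta_y/\rho_y)\le135\,\Phi_k(\eta_y)\le135\,\Phi_k(\mathrm{err}(w,b)).$$
Apply Proposition 1 and take the infimum over $(w,b)$. For $k=1$, use (3) in place of Theorem 1. ■

The next theorem shows that this order is attained by the misclassification rate of the SVM solution itself.

**Theorem 3** *Let $k\ge2$ and $C=0$. There are two equally likely log-concave classes on $\mathbb R$, and a feature map of degree $k$, such that OPT is positive and arbitrarily small, (2) has a minimizer, and every minimizer satisfies*
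$$\mathrm{err}(w,b)\ge10^{-4}\,\Phi_k(\mathrm{OPT}).$$

**Proof** Take $L$ large and $\theta$ as in (5). Use the single feature $\phi(x)=x^{k-1}(L-x)$. Set $x_0=\theta/2500$ and $\tau=\phi(x_0)$, so that $0<\tau\le L\theta^{k-1}/2500$. The positive class is standard exponential. The negative class is uniform on $[L,L+\delta]$, with $\delta$ so small that $-\tau\le\phi\le0$ there.

The classifier $\operatorname{sign}\phi$ shows that $\mathrm{OPT}\le e^{-L}$. The classes overlap, so $\mathrm{OPT}>0$ and $E[Z_{w,b}]^+>0$ for all $(w,b)\neq0$. Thus $R$ is coercive and has a minimizer $(w,b)$. By Theorem 2, for large $L$,
$$R(w,b)\le300\,\theta<1/4.$$
Some point of the negative class must then have score $w\phi+b\le-1/2$. If $w\le0$, the same would hold on all of $[0,L]$, contradicting $R<1/4$. Hence $w>0$ and $b-w\tau\le-1/2$.

Suppose that $b+w\tau\ge0$. Then $w\ge1/(4\tau)$. A positive point $x>L$ has loss at least $w(-\phi(x)-\tau)$, so (5) gives
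$$R(w,b)\ge\frac w2\big(L\theta^k-\tau e^{-L}\big)\ge\frac{L\theta^k}{8\tau}-\frac{e^{-L}}8\ge\frac{2499}{8}\,\theta>300\,\theta,$$
a contradiction. Therefore $b+w\tau<0$. Since $\phi\le\tau$ on $[0,x_0]$, all positive points in this interval are misclassified. The error is at least $(1-e^{-x_0})/2=(1-o(1))\,\Phi_k(e^{-L})/5000$. ■

## 5. The Linear Case

In this section $\phi(x)=x$. Here the optimality conditions of (2) lead to exact constants.

**Theorem 4** *Let $\rho=\min(\rho_+,\rho_-)$. For any norm and any $C\in\mathbb R$, every minimizer of (2) satisfies:*

- *(a) $\mathrm{err}\le(2e-1)\,\mathrm{OPT}$.*
- *(b) $\mathrm{err}\le e\,\mathrm{OPT}-\frac14\ln(1-2e\,\mathrm{OPT})$, provided $2e\,\mathrm{OPT}<1$.*
- *(c) $\mathrm{err}\le-\rho\ln(1-e\,\mathrm{OPT}/\rho)$, provided $e\,\mathrm{OPT}<\rho$.*

*The supremum of $\mathrm{err}/\mathrm{OPT}$, over distributions, norms and values of $C$, equals $2e-1$. It tends to $3e/2$ as $\mathrm{OPT}\to0$, and to $e$ as $\mathrm{OPT}/\rho\to0$.*

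**Proof** Put $m=p^*/2$, so that $m\le e\,\mathrm{OPT}$ by Theorem 2. If $m=0$, the error is zero. If the minimizer has $w=0$, then $p^*=2\rho$ and $\mathrm{err}=\rho=m$, which satisfies all three bounds.

Otherwise let $T=1+Z_{w,b}$, which has no atoms. Differentiating $R$ in $b$, and along the ray through $(w,b)$, gives
$$E[y\,\mathbf 1\{T>0\}]=0,\qquad E[(T-1)\mathbf 1\{T>0\}]=0.$$
Thus $P(T>0)=p^*$, and each class contributes $m$ to this probability. The means $u_y=E[T\mid T>0,y]$ satisfy $u_++u_-=2$. Write $\eta_y=\rho_yP(T>1\mid y)$, so that $\mathrm{err}=\eta_++\eta_-$. By Markov's inequality, $\eta_y\le m\min(1,u_y)$.

One class has $u_y\le1$. Property 2, applied to $T$ given that class and $T>0$, yields $\eta_y\le(1-1/e)m$. Hence $\mathrm{err}\le(2-1/e)m$, which proves (a).

Next let $\kappa(s)=-\ln(1-s)/s$, an increasing function, and suppose $m<\rho_y$. The function $H(t)=-\ln P(T\le t\mid y)$ is convex. For $t\ge0$,
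$$P(T>t\mid y)\le H(t)\le\kappa(m/\rho_y)\,P(T>t\mid y).$$
Consequently,
$$\eta_y\le\rho_yH(1)\le\frac{\rho_y}2\int_0^2H(t)\,dt\le\kappa(m/\rho_y)\,\frac{mu_y}2.\tag{6}$$
Summing over $y$ gives $\mathrm{err}\le m\,\kappa(m/\rho)$, which proves (c).

For (b), apply (6) only to the larger class, and call its mean $u$. With $\kappa=\kappa(2m)$, we get $\mathrm{err}\le m\big(\kappa u/2+\min(1,2-u)\big)$. If $\kappa\le2$, this is at most $m(1+\kappa/2)$. If $\kappa>2$, the same bound follows from $\mathrm{err}\le2m$. Since $m(1+\kappa/2)=m-\frac14\ln(1-2m)$, this proves (b).

Appendix B gives examples approaching all three constants. ■

The intercept is essential. Let $C=0$ and $0<\delta<\eta<1$. Take a positive class of proportion $1-\eta$, uniform on $[\delta,2\delta]$, and a negative class uniform on $[1,2]$. With $b=0$, the choice $w=1$ has error $\eta$. But $R(\cdot,0)$ has positive derivative at zero, so its minimizers have $w<0$ and error $1-\eta$.

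## 6. Practical Considerations

In this section, we pass from (2) to the problems that are solved in practice.

### 6.1 The C-SVM

The equivalence of Norton et al. (2017) has a short population form. Let $h(w,b)=E[1-y(w^T\phi(X)+b)]^+$. Suppose $(w,b)$ minimizes $h+\lambda\|w\|$ for some $\lambda\ge0$, with value $p$ and with $h(w,b)>0$. Set $C=\lambda/p$. For any $(w',b')$, writing $s=1+C\|w'\|$,
$$R(w',b')=s\,h(w'/s,b'/s)\ge sp-\lambda\|w'\|=p.$$
Equality holds at $(w,b)/(1-C\|w\|)$. So the C-SVM classifier solves (2), and Theorems 2 and 4 apply to it at the margin $C=\lambda/p$.

### 6.2 Generalization

The following bound allows an intercept and does not require bounded data.

**Corollary 1** *Given $N\ge2$ independent observations, let $(\hat w,\hat b)$ minimize the sample average version of (2) to within $1/N$. Let $B=270\,\Phi_k(\mathrm{OPT})$ if $k\ge2$, and $B=2e\,\mathrm{OPT}$ if $k=1$. With $\Delta=D\ln N/N$ and an absolute constant $K$,*
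$$E\,\mathrm{err}(\hat w,\hat b)\le B+K\big(\sqrt{B\Delta}+\Delta\big).$$

**Proof** The training error $\hat\eta$ is at most the training objective, so $E\hat\eta\le p^*+1/N\le B+1/N$. The error events form a class of VC dimension $O(D)$. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), $\sqrt{\mathrm{err}(\hat w,\hat b)}\le\sqrt{\hat\eta}+O(\sqrt\Delta)$ with probability at least $1-1/N$. Square, take expectations, and apply Jensen's inequality. ■

## 7. Conclusion

We have determined how much accuracy is lost by minimizing buffered probability in place of probability when the classes are log-concave. With linear features, the error grows by at most the sharp factor $2e-1$. With features of degree $k\ge2$, the worst-case error is $\Phi_k(\mathrm{OPT})$, up to absolute constants. For $C\ge0$, these guarantees are achieved by a single convex program. For $C<0$, they concern global minimizers, and we make no computational claim.

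Two questions remain open. Theorem 3 uses a specially chosen feature, so the complete kernel $(1+x^Tx')^k$ may satisfy a better dimension-free bound than Theorem 2 gives it. Also, our example for the constant $e$ in Theorem 4 has $C<0$, and the best constant for $C\ge0$ in that regime may be smaller.

## Appendix A. Proof of Lemma 1

Write $m=\int\beta\,d\nu$ and $\eta=\nu(f\ge0)$. If $\eta=0$, then $m=0$. If $m\le16\eta$, the claim follows from $\eta\le\Phi_k(\eta)$. So assume $0<16\eta<m$. Then $f$ is non-constant and $A=\int f^+d\nu>0$.

**Step 1: Normalization.** After an affine change of variable, $\nu$ has density $e^{-\lambda x}$ on $[0,M]$ with $\lambda\ge0$. Its mass is one, so $\lambda\le1$. Let $W$ be standard exponential.

Consider a subinterval $I$ with endpoints $a<a'$ and mass $q$, and put
$$\ell=qe^{\lambda a}=\int_0^{a'-a}e^{-\lambda s}ds\le1.$$
Let $X_I$ have law $\nu$ conditioned on $I$. Its hazard rate starts at $1/\ell$ and is non-decreasing, so we can couple it with $W$ such that $X_I-a\le\ell W$. The case $I=[0,M]$ gives $\nu([x,M])\le e^{-x}$. In particular, $a\le\ln(1/q)$ for every $I$.

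**Step 2: A root next to the positive part.** The set $\{f>0\}\cap[0,M]$ has at most $1+\lfloor k/2\rfloor\le k$ components. Choose a component $I$ with $\int_If\,d\nu\ge A/k$. Its mass satisfies $q\le\eta<m/16$.

If $a>0$, then $r=a$ is a root of $f$. If $a=0$, then $r=a'$ is a root, and $1-e^{-a'}\le q=\ell<1/16$ gives $a'\le2\ell$. In both cases,
$$|X_I-r|\le\ell(2+W),\qquad X_I\le\ln(1/q)+W.\tag{7}$$

**Step 3: Nodes where $f$ is small.** Since $\int\beta f\,d\nu\ge0$, we have $\int\beta|f|\,d\nu\le2A$. By Markov's inequality for the measure $\beta\,d\nu$, the set $\{|f|\le4A/m\}$ has $\nu$-mass at least $m/2$.

Let $F$ be the distribution function of $\nu$. Remove from this set the points with $F(x)>1-m/8$ or $|F(x)-F(r)|<m/16$. Mass at least $m/4$ remains. From it, choose $x_1<\dots<x_k$ greedily, with consecutive values of $F$ at least $h=m/(4k)$ apart. The density is at most one, and $m/8\le1-F(x_i)\le e^{-x_i}$. Hence
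$$|x_i-x_j|\ge|i-j|\,h,\qquad|x_i-r|\ge\frac m{16}\ge\frac h2,\qquad x_i\le\ln\frac8m\le\ln\frac1q.\tag{8}$$

We also have $|x_i-r|\ge\ell/2$. If $a=0$, this follows from $m/16>q=\ell$. If $r=a$, put $d=|x_i-a|$. The mass between $x_i$ and $a$ is at most $e^{-\lambda a}(e^d-1)$, and it is at least $m/16>\ell e^{-\lambda a}$. Thus $d\ge\ln(1+\ell)\ge\ell/2$.

**Step 4: Interpolation.** The polynomial $f(x)/(x-r)$ has degree at most $k-1$. Lagrange's formula gives
$$|f(x)|\le\frac{4A}m\,|x-r|\sum_{i=1}^k\frac1{|x_i-r|}\prod_{j\ne i}\frac{|x-x_j|}{|x_i-x_j|}.$$
For each $i$, single out one index $j$ adjacent to $i$. From $|x-x_j|\le|x-r|+|r-x_i|+|x_i-x_j|$ and Step 3,
$$\frac{|x-x_j|}{|x_i-r|\,|x_i-x_j|}\le\frac{2|x-r|/\ell+3}{h}.$$

Now take $x=X_I$. By (7) and (8), the remaining $k-2$ numerators are each at most $\ln(1/q)+W$. The remaining denominators have product at least $h^{k-2}(i-1)!\,(k-i)!$. Summing over $i$ and using $\ell\le1$,
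$$f(X_I)\le\frac{4A}m\,(2+W)(7+2W)\Big(\ln\frac1q+W\Big)^{k-2}\frac{(2/h)^{k-1}}{(k-1)!}.$$
The last factor is at most $(8e/m)^{k-1}$, because $k^{k-1}/(k-1)!\le e^{k-1}$. With $\Lambda=2k+\ln(1/q)$, we have
$$\Big(\ln\frac1q+W\Big)^{k-2}\le\Lambda^{k-2}e^{W/2},\qquad E\big[(2+W)(7+2W)e^{W/2}\big]=104.$$
Therefore
$$\frac Ak\le q\,Ef(X_I)\le\frac{416A}m\Big(\frac{8e}m\Big)^{k-1}q\Lambda^{k-2}.$$
Rearranging gives $m^k\le416k(8e)^{k-1}\Phi_k(q)^k\le135^k\,\Phi_k(\eta)^k$. ■

## Appendix B. Sharpness of Theorem 4

Below, $W$ is standard exponential, $G$ is standard normal, and $0<\varepsilon<1/2$. Coordinates are independent within each class, and $e_1,e_2$ are the coordinate vectors.

For $C=0$ we use the following test. Call $\{y=+1,\,X_1<1\}$ and $\{y=-1,\,X_1>-1\}$ the *caps*. Suppose they have the same probability $m$ and the same conditional mean of $X$. If $\beta$ is the indicator of their union, then
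$$R(w,b)\ge E\big[\beta\,(1-y(w^TX+b))\big]=2m,$$
with equality at $(e_1,0)$. Equality requires $1-y(w^TX+b)$ to be almost surely non-negative on the caps and non-positive off them. Suppose also that each hyperplane $x_1=y$ meets the interior of the support of class $y$. Equality then forces $w^Tx+b=y$ on that hyperplane, so $(e_1,0)$ is the unique minimizer.

### B.1 The Constant $2e-1$

Take $n=1$ and $C=0$. Let $X=\delta(W-1+\varepsilon)$ in the positive class and $X=c+\delta^2G$ in the negative class. As $\delta\to0$, the positive cap has mean $\delta(\varepsilon+o(1))$. By continuity, some $c=\delta(\varepsilon+o(1))$ gives the negative cap the same mean. Choose the class proportions to equalize the cap probabilities. They tend to $1/2$.

The unique minimizer is $(1,0)$, and its error tends to $1-\frac12e^{\varepsilon-1}$. The error of $(-1,0)$ tends to $\frac12e^{\varepsilon-1}$. Their ratio tends to $2e^{1-\varepsilon}-1$. Now let $\varepsilon\to0$.

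### B.2 The Constant $3e/2$

Take $n=2$ and $C=0$. In the positive class, $X_1$ is uniform on $[-1+2\varepsilon,L]$ with $L>1$, and $X_2=\delta G$. In the negative class, $X_1=c+\delta G$ and $X_2=W-1$. Choose $c=\varepsilon+o(1)$ and the class proportions so that both caps have mean $(\varepsilon,0)$ and the same probability $m$.

As $\delta\to0$, the unique minimizer $(e_1,0)$ has error
$$m\Big(1+\frac{1-2\varepsilon}{2-2\varepsilon}+o(1)\Big),$$
while $(e_2,\sqrt\delta)$ has error $m(1/e+o(1))$. Now let $\varepsilon\to0$ and $L\to\infty$. Then $m\to0$ and the ratio tends to $3e/2$.

### B.3 The Constant $e$

Take $n=2$, $C=-1$, the norm $\|\cdot\|_\infty$, and equal class proportions. For $0<\sigma<2$, let $q=\frac12e^{1-2/\sigma}$, and define $L>1$ by $1-1/L=(1-\varepsilon)q$. In both classes, $X_1$ is uniform on $[-L,L]$. In the positive class, $X_2$ has density $e^{-|x|/\sigma}/(2\sigma)$. In the negative class, $X_2=\delta G$.

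Suppose first that $|w_2|\ge|w_1|$. By Jensen's inequality, setting $w_1=0$ does not increase $R$. By symmetry, we may take $w_2=a\ge0$. In the positive class, the event $X_2<\sigma-2$ has conditional probability $q$, and $X_2$ has mean $-2$ on it. Keeping only this event, and a fraction $q$ of the negative class, gives
$$R\ge\tfrac q2(1+a-b)+\tfrac q2(1-a+b)=q.$$

Suppose next that $|w_1|>|w_2|$. Since $X_2$ is centered and has full support, replacing a nonzero $w_2$ by zero strictly decreases $R$. By symmetry, consider $w=ae_1$ with $a>0$. The variable $Z_{w,b}$ has mean zero on the event $-yX_1>2-L$, which has probability $1-1/L$. Hence $R\ge(1-\varepsilon)q$, with equality at $a=1/(L-1)$ and $b=0$.

So minimizers exist, and all of them have $w$ equal to a nonzero multiple of $e_1$. For such a classifier, the error regions of the two classes together cover all values of $X_1$ outside an interval of length $2$. Its error is thus at least $\frac12(1-1/L)=(1-\varepsilon)q/2$. The error of $(e_2,1-\sqrt\delta)$ tends to $q/(2e)$ as $\delta\to0$. Letting $\varepsilon,\sigma\to0$ gives the ratio $e$ with $\mathrm{OPT}\to0$. ■
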